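\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\mR}{\mathbb R}
\newcommand{\mC}{\mathbb C}
\newcommand{\mT}{\mathbb T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\sF}{\mathscr F}
\newcommand{\sL}{\mathscr L}
\newcommand{\pp}{\mathsf p}
\newcommand{\qq}{\mathsf q}
\newcommand{\zz}{\mathsf z}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

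\begin{document}
\allowdisplaybreaks

\title[Multiscale McKean-Vlasov systems past a Hopf instability]{Averaging and the sharp threshold for propagation of chaos in multiscale McKean-Vlasov systems past a Hopf instability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study fully coupled slow-fast McKean-Vlasov systems on a torus, with smooth pair interactions and additive noise, together with their $N$-particle approximations. The invariant measure followed by the fast component is assumed to lose stability at a time $\tau$ through a simple pair of non-zero imaginary eigenvalues; $\alpha(t)$ denotes its growth rate. Our results hold up to a time $T_*>\tau$ that is independent of the scale parameter $\e$. First, the slow component and its nonlinear filter converge with order $1/2$ to those of the equation averaged over the \emph{unstable} measure. Second, for $\tau<T\le T_*$, propagation of chaos on $[0,T]$ holds if $\kappa=\lim\e\log N$ is larger than $2\int_\tau^T\alpha(t)\dif t$, and fails if it is smaller. Third, if the bifurcation is transversal and supercritical and $N\e\to\infty$, we identify the limit of the slow empirical measure for every $\kappa$. It switches to averaging over a periodic orbit when $2\int_\tau^t\alpha$ reaches $\kappa$. The assumptions hold on a non-empty open set of interaction kernels.
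\end{abstract}

\maketitle

\section{Introduction}

A McKean-Vlasov stochastic differential equation (SDE) describes one particle in a large population, and its coefficients depend on the law of the solution. Its use as a model rests on propagation of chaos: the empirical measure of $N$ interacting particles converges to that law \cite{McK,Szn}. Near a stable equilibrium this approximation can last for exponentially long times \cite{CC,Mon}. But equilibria of such equations can also lose stability and give way to collective oscillations.

The averaging principle for SDEs with two time scales goes back to Khasminskii \cite{Kha}. R\"ockner, Sun and Xie \cite{RSX} established it for coefficients depending on the law of the slow component. The law of the fast component was included by Qiao and Wei \cite{QW}, who also considered the filter, and in \cite{LX,XQ}. When the fast drift depends both on the slow state and on the fast law, freezing a deterministic slow state as in \cite{QW} does not give the right limit in general. The right frozen equation was found by Hou, Li and Xie \cite{HLX} and by Aleksian and Ottobre \cite{AO}.

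All these works impose dissipativity or smallness conditions under which the frozen equation has one globally attracting equilibrium. Without them two questions arise. Over which invariant measure should one average? And does the answer still describe the particles? Goddard, Ottobre, Painter and Souttar \cite{GOPS} single out fast McKean-Vlasov dynamics with phase transitions, and the order of the limits $N\to\infty$ and $\e\to0$, as a largely open problem. For the diffusive limit, non-commutation of the two limits is proved in \cite{DGP}.

In this paper we answer both questions near an oscillatory loss of stability. We consider
\begin{equation}\label{MV}
\left\{\begin{aligned}
\dif X^\e_t&=b_1(X^\e_t,Z^\e_t,u^\e_t)\dif t+\sqrt2\,\dif B_t,& X_0^\e&=\varrho,\\
\dif Z^\e_t&=\e^{-1}b_2(X^\e_t,Z^\e_t,u^\e_t)\dif t+\sqrt{2/\e}\,\dif W_t,& Z^\e_0&=\xi.
\end{aligned}\right.
\end{equation}
Here $B,W$ are Brownian motions in $\mR^n,\mR^m$, and $B$, $W$, $(\varrho,\xi)$ are independent. The measure $u^\e_t$ is the law of $(X^\e_t,Z^\e_t)$ on the torus $E=\mT^n\times\mT^m$, $\mT=\mR/2\pi\mathbb Z$. The drifts are pair interactions, $b_i(y,u)=\int K_i(y,y')u(\dif y')$ with $y=(x,z)$ and $K_i\in C^\infty(E\times E)$. The particle system is
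\begin{equation}\label{PS}
\left\{\begin{aligned}
\dif X^{i,N}_t&=b_1(X^{i,N}_t,Z^{i,N}_t,u^N_t)\dif t+\sqrt2\,\dif B^i_t,\\
\dif Z^{i,N}_t&=\e^{-1}b_2(X^{i,N}_t,Z^{i,N}_t,u^N_t)\dif t+\sqrt{2/\e}\,\dif W^i_t,
\end{aligned}\right.
\end{equation}
where $u^N_t$ is the empirical measure on $E$ of the $N$ pairs, and the particles have independent copies of $(\varrho,\xi,B,W)$ as data.

Suppose that the equilibrium followed by the fast component loses stability at time $\tau$ through a simple pair of eigenvalues $\pm i\omega\ne0$, and has growth rate $\alpha(t)>0$ afterwards. We show that \eqref{MV} keeps averaging over this unstable measure up to a time $T_*>\tau$ independent of $\e$. The particles behave differently. With $\kappa=\lim\e\log N$ and $\tau<T\le T_*$,
\[
\sup_{t\le T}\|u^N_t-u^\e_t\|\to0\quad\text{if}\quad\kappa>2\int_\tau^T\alpha(t)\dif t,
\]
in probability, and this fails under the opposite strict inequality. Thus exponentially many particles are needed before \eqref{MV} is a valid model. For a transversal supercritical bifurcation and $N\e\to\infty$ we find the limit of the slow empirical measure on $[0,T_*]$ for every $\kappa$. We also show that the nonlinear filter of \eqref{MV} converges on $[0,T_*]$ with order $1/2$, the order known for classical diffusions \cite{INPY}.

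The closest earlier work concerns dynamic bifurcations. For analytic ordinary differential equations, the delayed loss of stability is due to Shishkova \cite{Shi} and Neishtadt \cite{Nei}. Berglund and Gentz \cite{BG} analysed its destruction by small noise in finite dimensions, and our threshold is the one their theory suggests for noise of size $N^{-1/2}$. Particular reaction-diffusion equations are treated in \cite{GKV,Su}. Avitabile, Desroches, Veltz and Wechselberger \cite{ADVW} allow infinitely many fast and finitely many slow variables. They obtain only a short delay, and leave aside the harder case of infinitely many slow variables.

The paper makes three contributions. The first is the sharp threshold for the particle system; its lower bound holds however slowly $N$ grows. The second is the family of joint limits indexed by $\kappa$. The third is the averaging theorem on which both rest. There the slow variable is a probability measure solving a parabolic equation, and the kernels need not be analytic. The mechanism is that the law is analytic \emph{in time}, because it solves a parabolic equation with a quadratic nonlinearity. We propagate bounds on about $1/\e$ time derivatives, combining Kreiss's bounded derivative principle \cite{Kre} with Neishtadt's truncation at order $1/\e$.

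Notations and assumptions are collected in Section \ref{sec2}, and the results are stated in Section \ref{sec3}. They are proved in Sections \ref{sec4}--\ref{sec7}. Section \ref{sec8} gives an example and shows that the assumptions are open.

Constants $C,c>0$ never depend on $\e$ or $N$ and may change between lines. We write $C_L$ for constants that depend on a parameter $L$.

\section{Notations and assumptions}\label{sec2}

\subsection{Notations}
Fix an integer $\ell>(n+m)/2+2$. Let $H=H^{-\ell}(E)$, with norm $\|\cdot\|$ and bilinear pairing $\la\cdot,\cdot\ra$ with $H^\ell(E)$. It is complexified when necessary, and $^*$ is complex conjugation. We put $\|w\|_J=\sup_{t\in J}\|w_t\|$. The map $y\mapsto\delta_y$ is $C^2$ into $H$. The set $\cP(E)$ of probability measures is compact in $H^{-\ell+2}$ and in $H$, and both norms metrize weak convergence on it.

Let $\Pi$ be the average over $z$. We identify $\Pi u$ with the $x$-marginal of $u$ and set $H_0=\ker\Pi$. Every $v\in H_0$ equals $\dv_z f$ with $f=\nabla_z\Delta_z^{-1}v$, $\|f\|\le\|v\|$.

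For $u\in H$ each $C^k$ norm of $b_i(\cdot,u)=\la u,K_i(\cdot,\cdot)\ra$ is at most $C_k\|u\|$. Hence
\[
Q_i(u,v)=-\tfrac12\big(u\,b_i(\cdot,v)+v\,b_i(\cdot,u)\big),\qquad Q=(Q_1,Q_2),
\]
are bounded symmetric bilinear maps on $H$. Set
\begin{gather*}
G(u)=\Delta_xu+\dv_xQ_1(u,u),\qquad F(u)=\Delta_zu+\dv_zQ_2(u,u),\\
\Delta_\e=\e\Delta_x+\Delta_z,\qquad D_\e f=\e\dv_xf_1+\dv_zf_2 .
\end{gather*}
The maps $F,G:\cP(E)\to H$ are continuous and bounded. The law $u^\e$, with initial value $u_0$, solves
\begin{equation}\label{FP}
\e\partial_tu=F(u)+\e G(u)=\Delta_\e u+D_\e Q(u,u).
\end{equation}
For fixed $\e$ it is real analytic in $t>0$ with values in $H^{-\ell+2}$ \cite[Section 3.4]{Hen}. Let $S_\e(s)$ be the flow of \eqref{FP} on $\cP(E)$ in the fast time $s=t/\e$; this makes sense for $\e=0$ too.

By Fourier series, for $|\arg s|\le\pi/4$ the operators $e^{s\Delta_x},e^{s\Delta_z}$ are contractions and
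\begin{equation}\label{heat}
\begin{gathered}
\|e^{s\Delta_x}\dv_xf\|\le C|s|^{-1/2}\|f\|,\\
\|e^{s\Delta_\e}D_\e f\|\le C|s|^{-1/2}(\sqrt\e\|f_1\|+\|f_2\|).
\end{gathered}
\end{equation}
Solutions are understood in the mild sense. ``Gronwall's lemma'' includes its version with the kernel $s^{-1/2}$ \cite[Section 7.1]{Hen}.

\subsection{Assumptions}
As in \cite{AO,HLX}, the frozen equation is
\[
\dif Z_s=b_2(X,Z_s,\sL_{(X,Z_s)})\dif s+\sqrt2\,\dif W_s,
\]
where $X$ is a \emph{random variable}. Its joint law evolves by $S_0$, and its invariant measures are the zeros of $F$ in $\cP(E)$.

For $u\in H$ let $\eta^{x,u}$ be the invariant law on $\mT^m$ of $\mathcal L^u=\Delta_z+b_2(x,\cdot,u)\cdot\nabla_z$. It has a positive density, smooth in $(x,z)$. For smooth $f$, the equation $\mathcal L^u\chi=f-\eta^{x,u}(f)$ has a smooth solution. Testing against $\chi$ shows that
\begin{equation}\label{dis}
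F(u)=0\quad\Longrightarrow\quad u=\Pi u(\dif x)\,\eta^{x,u}(\dif z).
\end{equation}
A curve $\bar u_t$ of invariant measures defines the average equation
\begin{equation}\label{AV}
\dif\bar X_t=\bar b_1(t,\bar X_t)\dif t+\sqrt2\,\dif B_t,\qquad\bar X_0=\varrho,
\end{equation}
where $\bar b_1(t,x)=\int b_1(x,z,\bar u_t)\eta^{x,\bar u_t}(\dif z)$. It also defines the linearization
\[
\cA_tw=\Delta_zw+2\dv_zQ_2(\bar u_t,w).
\]
Let $A_t$ be the restriction of $\cA_t$ to $H_0$, and let $\alpha(t)=\sup\re\operatorname{spec}A_t$.

\smallskip\noindent$(\mathbf H^1)$ There is a continuous curve $\bar u:[0,T_0]\to\cP(E)$ such that $F(\bar u_t)=0$, the marginal $\bar\mu_t=\Pi\bar u_t$ is the law of $\bar X_t$, and $S_0(s)u_0\to\bar u_0$ as $s\to\infty$.

\smallskip\noindent$(\mathbf H^2)$ For some $\tau\in(0,T_0)$ we have $\alpha<0$ on $[0,\tau)$ and $\alpha>0$ on $(\tau,T_0]$. The spectrum of $A_\tau$ meets $\{\re\ge0\}$ only in two isolated, algebraically simple eigenvalues $\pm i\omega$, $\omega>0$.

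\smallskip
The last assumption is used only in Theorem \ref{th3}. Let $\psi,\varphi$ be the right and left eigenvectors of $\cA_\tau$ for $i\omega$, with $\la\psi,\varphi\ra=1$. Put $\mathcal N=\dv_zQ_2$ and
\begin{gather*}
w_{11}=-2A_\tau^{-1}\mathcal N(\psi,\psi^*),\qquad w_{20}=(2i\omega-A_\tau)^{-1}\mathcal N(\psi,\psi),\\
c_1=2\la\mathcal N(\psi,w_{11})+\mathcal N(\psi^*,w_{20}),\varphi\ra.
\end{gather*}
Thus $c_1$ is the cubic coefficient of the Hopf normal form.

\smallskip\noindent$(\mathbf H^3)$ $\alpha'(\tau)>0$ and $\re c_1<0$.

\begin{remark}
By Lemma \ref{spec}, $\alpha$ is $C^1$ near $\tau$. Its proof also shows that $\bar u_t$ is locally a function of $\bar\mu_t$, so \eqref{AV} is locally a McKean-Vlasov SDE. We assume neither a weak interaction nor uniqueness of the invariant measure.
\end{remark}

\section{Main results}\label{sec3}

\subsection{The average principle along an unstable measure}

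\begin{theorem}\label{th1}
Assume $(\mathbf H^1)$ and $(\mathbf H^2)$. There are $T_*\in(\tau,T_0]$ and $\gamma>0$ such that, for each $p\ge1$ and all small $\e$,
\begin{gather}
\|u^\e_t-\bar u_t\|\le C\big(\sqrt\e+e^{-\gamma t/\e}\big),\qquad 0\le t\le T_*,\label{law}\\
\mE\sup_{t\le T_*}|X^\e_t-\bar X_t|^{2p}\le C_p\,\e^p.\label{strong}
\end{gather}
\end{theorem}

\subsection{The particle system}
Let $N=N_\e\to\infty$ and $\e\log N\to\kappa\in[0,\infty]$ as $\e\to0$. Put
\[
I(T)=2\int_0^T\alpha^+(t)\dif t,
\]
and let $\bar X^i$ solve \eqref{AV} with the data of the $i$-th particle.

\begin{theorem}\label{th2}
Assume $(\mathbf H^1)$ and $(\mathbf H^2)$, and let $0<T\le T_*$.

{\rm(i)} Suppose that $\kappa>I(T)$, or that $T<\tau$ and $N\e\to\infty$. Then $\|u^N-u^\e\|_{[0,T]}\to0$ in probability, and $\mE\sup_{t\le T}|X^{i,N}_t-\bar X^i_t|^{2p}\to0$ for all $p\ge1$.

{\rm(ii)} Suppose that $\kappa<I(T)$. For each $T_1\in(\tau,T)$ with $I(T)-I(T_1)>\kappa$ there is $\delta>0$ such that
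\[
\mP\big(\|u^N-u^\e\|_{[T_1,T]}>\delta\big)\to1 .
\]
\end{theorem}

We next describe what the particles do instead. Under $(\mathbf H^3)$, for $\mu$ near $\bar\mu_\tau$, the frozen equation with marginal $\mu$ has an equilibrium near $\bar u_\tau$. When this equilibrium is unstable, there is also a small periodic orbit $\Gamma(\mu)$; see Lemma \ref{hopf}. Let $\bar Q(\mu)$ be the time average of $\Pi Q_1(u,u)$ over $\Gamma(\mu)$, or its value at the equilibrium if there is no such orbit. Define
\[
\tau_\kappa=\sup\{t\le T_*:I(t)\le\kappa\}.
\]

\begin{theorem}\label{th3}
Assume $(\mathbf H^1)$--$(\mathbf H^3)$. After $T_*>\tau$ is decreased, independently of $\kappa$, the following holds whenever $N\e\to\infty$. In probability,
\[
\|\Pi u^N-\mu^\kappa\|_{[0,T_*]}\to0.
\]
Here $\mu^\kappa_t=\bar\mu_t$ for $t\le\tau_\kappa$, and on $[\tau_\kappa,T_*]$ the curve $\mu^\kappa$ is the unique continuation solving
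\begin{equation}\label{cyc}
\partial_t\mu=\Delta_x\mu+\dv_x\bar Q(\mu).
\end{equation}
Moreover $\dist(u^N_t,\Gamma(\mu^\kappa_t))\to0$ in probability, uniformly on compact subsets of $(\tau_\kappa,T_*]$.
\end{theorem}

\begin{remark}
Equation \eqref{cyc} is the Fokker-Planck equation for the slow drift averaged over both the fast variable and the period. If $N$ is polynomial in $1/\e$, then $\tau_\kappa=\tau$, whereas the McKean-Vlasov system corresponds to $\tau_\kappa=T_*$. In the example of Section \ref{sec8} the limits $\mu^\kappa$, $0\le\kappa\le I(T_*)$, are all different. We do not determine the largest possible $T_*$, and Theorem \ref{th2} does not cover $\kappa=I(T)>0$.
\end{remark}

\subsection{The nonlinear filter}
Let $h:\mR^n\times\cP(E)\to\mR^l$ be bounded and Lipschitz for the distance $|x-x'|+\|u-u'\|$. The observation is
\[
Y^\e_t=V_t+\int_0^th(X^\e_r,u^\e_r)\dif r,
\]
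with an independent Brownian motion $V$. Set $h^\e_r=h(X^\e_r,u^\e_r)$ and $h^0_r=h(\bar X_r,\bar u_r)$. For $j\in\{\e,0\}$ define
\[
\Lambda^j_t=\exp\Big(\int_0^th^j_r\cdot\dif Y^\e_r-\frac12\int_0^t|h^j_r|^2\dif r\Big),\qquad\dif\mP^\e=(\Lambda^\e_{T_*})^{-1}\dif\mP.
\]
For a bounded Lipschitz function $\Psi$ on $\mR^n\times\cP(\mT^n)$ put
\begin{align*}
\rho^\e_t(\Psi)&=\mE^{\mP^\e}[\Psi(X^\e_t,\Pi u^\e_t)\Lambda^\e_t\,|\,\sF^{Y^\e}_t],\\
\rho^0_t(\Psi)&=\mE^{\mP^\e}[\Psi(\bar X_t,\bar\mu_t)\Lambda^0_t\,|\,\sF^{Y^\e}_t],
\end{align*}
and $\pi^j_t(\Psi)=\rho^j_t(\Psi)/\rho^j_t(1)$. By the Kallianpur-Striebel formula, $\pi^\e$ is the true filter.

\begin{theorem}\label{th4}
Assume $(\mathbf H^1)$ and $(\mathbf H^2)$. For $h,\Psi$ as above, every $q\ge1$ and small $\e$,
\[
\sup_{t\le T_*}\mE|\pi^\e_t(\Psi)-\pi^0_t(\Psi)|^q\le C\e^{q/2}.
\]
\end{theorem}

\section{Proof of Theorem \ref{th1}}\label{sec4}

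There are three parts: linear estimates, estimates before $\tau$, and the passage through $\tau$.

\subsection{Some estimates for the linearized equation}
The slow diffusion $\e\Delta_x$ is a singular perturbation of the frozen equation. The first lemma controls it.

\begin{lemma}\label{semi}
Let $\cB:H\to H^{\oplus m}$ be bounded, and assume that
\[
\varpi(\sigma):=\sup_{\sigma'\le\sigma}\|e^{\sigma'\Delta_x}\cB-\cB e^{\sigma'\Delta_x}\|\to0\quad\text{as }\sigma\to0.
\]
Let $U_\e(s)$, $0\le\e\le1$, be the semigroup of $\partial_sw=\Delta_\e w+\dv_z\cB w$.

{\rm(i)} $U_\e$ is holomorphic for $|\arg s|<\pi/4$. In the closed sector,
\[
\|U_\e(s)\|\le Ce^{C|s|},\qquad\|U_\e(s)D_\e f\|\le Ce^{C|s|}|s|^{-1/2}(\sqrt\e\|f_1\|+\|f_2\|).
\]

{\rm(ii)} $\|U_\e(s)-e^{\e s\Delta_x}U_0(s)\|\le C_L\varpi(\e L)$ for $0\le s\le L$.

{\rm(iii)} Suppose that the generator of $U_0$ on $H_0$ has its spectrum in $\{\re<0\}$. Then there are $\gamma,\vartheta>0$ such that, for small $\e$ and $|\arg s|\le\vartheta$, the bounds in {\rm(i)} hold on $H_0$ with $e^{-2\gamma|s|}$ in place of $e^{C|s|}$. Here $f_1$ has components in $H_0$.
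\end{lemma}

\begin{proof}
Iterating Duhamel's formula and using \eqref{heat} gives (i).

For (ii), let $w(s)=U_0(s)w(0)$ and $\tilde w(s)=e^{\e s\Delta_x}w(s)$. Then
\[
\tilde w(s)=e^{s\Delta_\e}w(0)+\int_0^se^{(s-r)\Delta_\e}\dv_ze^{\e r\Delta_x}\cB w(r)\dif r .
\]
Replacing $e^{\e r\Delta_x}\cB w(r)$ by $\cB\tilde w(r)$ costs $C_L\varpi(\e L)\|w(0)\|$. Gronwall's lemma gives (ii).

In (iii), the analytic semigroup $U_0$ decays exponentially on $H_0$. Choose $s_0$ with $\|U_0(s_0)\|_{H_0}\le1/4$. By (ii), $\|U_\e(s_0)\|_{H_0}\le1/2$ for small $\e$, which gives uniform decay for real $s$. A point $s$ of a narrow sector is the sum of a positive number and $|\operatorname{Im}s|(1\pm i)$, so (i) extends the decay to that sector. The bound on $U_\e D_\e$ follows from the semigroup property.
\end{proof}

The lemma applies to $\cB_t=2Q_2(\bar u_t,\cdot)$ with $\varpi(\sigma)\le C\sqrt\sigma$, uniformly in $t$. Indeed, $K_2$ is smooth and $\cP(E)$ is bounded in $H^{-\ell+1}$. So conjugation by an $x$-translation of size $r$ changes $\cB_t$ by $O(r)$, and $e^{\sigma\Delta_x}$ is a Gaussian average of translations. We may also add a finite-rank operator to $\cB_t$ and keep $\varpi(\sigma)\to0$, since $e^{\sigma\Delta_x}$ is self-adjoint and tends strongly to the identity.

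\begin{lemma}\label{spec}
After $T_0>\tau$ is decreased, the following hold.

{\rm(i)} For $t\le T_0$, $A_t$ is invertible and $A_t^{-1}\dv_z$ is uniformly bounded. Moreover $\bar u\in C^1([0,T_0];H)$ and $\partial_t\bar u-G(\bar u)\in H_0$.

{\rm(ii)} On an interval $J_0=[\tau-\rho_0,T_0]$, $\cA_t$ has a simple eigenvalue $\lambda_t$ with $\re\lambda_t=\alpha(t)$ and $\operatorname{Im}\lambda_t\ge\omega/2$. It has right and left eigenvectors $\psi_t\in H_0$ and $\varphi_t\in H^\ell$, with $\la\psi_t,\varphi_t\ra=1$. All three are $C^1$ in $t$. The function $\varphi_t$ is bounded in every $C^k(E)$, and
\begin{equation}\label{nondeg}
\inf_{t\in J_0}\la\bar u_t,|\nabla_z\varphi_t|^2\ra>0.
\end{equation}

{\rm(iii)} For real $w$ put $\pp_tw=\la w,\varphi_t\ra\in\mC$, $\iota_ta=2\re(a\psi_t)$ and $\qq_t=\mathrm{Id}-\iota_t\pp_t$. There is $C_0$ such that, for all $s\ge0$,
\[
\|e^{s\cA_t}\|\le C_0e^{s\alpha^+(t)}\quad(t\le T_0),\qquad\|e^{s\cA_t}\qq_t\|\le C_0\quad(t\in J_0).
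\]
\end{lemma}

\begin{proof}
By Lemma \ref{semi}(i), $(\lambda-A_t)^{-1}\dv_z$ is bounded for large $\lambda$. The resolvent identity extends this to the whole resolvent set. It also shows that the resolvent depends analytically on $\cB_t$ in operator norm. Hence $A_t$ is invertible for $t\le\tau$ and slightly beyond.

For $v\in H_0$, the equation $F(\mu+v)=0$ reads
\begin{equation}\label{ift}
v+\Delta_z^{-1}\dv_zQ_2(\mu+v,\mu+v)=0.
\end{equation}
At $\bar u_t$ its derivative in $v$ has the bounded inverse $\mathrm{Id}-A_t^{-1}\dv_z\cB_t$. So locally $\bar u_t=e(\bar\mu_t)$ with an analytic map $e$. By \eqref{dis} and \eqref{AV}, $\partial_t\bar\mu=\Pi G(\bar u)$, which is continuous. This proves (i).

Perturbation theory for a simple eigenvalue gives $\lambda_t,\psi_t,\varphi_t$. It also keeps the spectrum of $A_t$ other than $\lambda_t,\lambda_t^*$ in a fixed half-plane $\{\re\le-c\}$. The left eigenvector satisfies
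\[
(\lambda_t-\mathcal L^{\bar u_t})\varphi_t(y)=\int K_2(y',y)\cdot\nabla_z\varphi_t(y')\,\bar u_t(\dif y').
\]
The right side is smooth. For each $x$, $\mathcal L^{\bar u_t}$ generates a non-degenerate diffusion on $\mT^m$, so its only spectrum in $\{\re\ge0\}$ is $0$. By compactness, $\lambda_t-\mathcal L^{\bar u_t}$ is invertible for all $x$ and all $t$ near $\tau$, with an inverse smooth in $x$. This gives the $C^k$ bounds. If $\nabla_z\varphi_t=0$ holds $\bar u_t$-a.e., the right side vanishes and then $\varphi_t=0$. This is impossible, and \eqref{nondeg} follows by continuity.

Finally, $H=\ker\cA_t\oplus H_0$, and the projection onto $\ker\cA_t$ is the uniformly bounded operator $\Pi-A_t^{-1}\dv_z\cB_t\Pi$. On $H_0$ the semigroup decays exponentially for $t\le\tau-\rho_0$. For $t\in J_0$ it does so on $\qq_tH_0$. The decay is locally uniform in $t$, because a bound $1/4$ at one time $s_0$ persists as a bound $1/2$ for nearby $t$. Compactness gives (iii).
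\end{proof}

\begin{lemma}\label{lin}
Fix $t_*\in[0,\tau]$. There are $\rho,\vartheta,C>0$ with the following property for small $\e$. Let $J$ be an interval of length $|J|\le\rho$ with left end $t'$. Let $\varsigma\ge0$ and $\nu\in\mC$, $|\nu-1|\le\vartheta$, and let $w\in C(J;H)$ solve
\[
\e(\partial_t+\varsigma)w=\nu\big[\Delta_\e w+D_\e\big(2Q(\bar u_{t_*},w)+f\big)\big].
\]
If $t_*<\tau$, then
\[
\|w\|_J\le C\big(\|w_{t'}\|+(|J|^{1/2}+\sqrt\e)\|f_1\|_J+\|f_2\|_J\big).
\]
If $t_*=\tau$, $\nu=1$ and $w$ is real, the same holds with $C\sup_J|\pp_\tau w|$ added on the right.
\end{lemma}

\begin{proof}
Write $\mu=\Pi w$ and $v=w-\mu$. The equation for $\mu$ does not contain $\e$, and \eqref{heat} gives
\[
\|\mu\|_J\le\|w_{t'}\|+C|J|^{1/2}(\|w\|_J+\|f_1\|_J).
\]
The other part solves $\e(\partial_t+\varsigma)v=\nu[(A_{t_*}+\e\Delta_x)v+D_\e g]$, where
\[
g_1=(\mathrm{Id}-\Pi)\big(2Q_1(\bar u_{t_*},w)+f_1\big),\qquad g_2=2Q_2(\bar u_{t_*},\mu)+f_2.
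\]
If $t_*<\tau$, Lemma \ref{semi}(iii) yields
\[
\|v\|_J\le C\big(\|w_{t'}\|+\sqrt\e(\|w\|_J+\|f_1\|_J)+\|\mu\|_J+\|f_2\|_J\big).
\]
Add the two bounds and absorb the terms in $\|w\|_J$.

If $t_*=\tau$, apply Lemma \ref{semi}(iii) to $A_\tau-\iota_\tau\pp_\tau$, whose spectrum lies in $\{\re<0\}$. The additional forcing $\iota_\tau\pp_\tau v\in H_0$ is bounded by $C(|\pp_\tau w|+\|\mu\|)$.
\end{proof}

\subsection{Some estimates before the loss of stability}

\begin{lemma}\label{win}
For $L>0$, $s\le L$, $t\le T_0$ and $u,u'\in\cP(E)$,
\begin{equation}\label{win1}
\|S_\e(s)u-S_\e(s)u'\|\le C_L\|u-u'\|,\qquad\|S_\e(s)u-S_0(s)u\|\le C_L\e,
\end{equation}
and
\begin{multline}\label{win2}
\|S_\e(L)u-S_\e(L)u'-e^{\e L\Delta_x}e^{L\cA_t}(u-u')\|\\
\le C_L\big(\sqrt\e+\|u-\bar u_t\|+\|u'-\bar u_t\|\big)\|u-u'\|.
\end{multline}
\end{lemma}

\begin{proof}
Since $\cP(E)$ and $G(\cP(E))$ are bounded, \eqref{win1} follows from \eqref{heat} and Gronwall's lemma. In particular $\|S_\e(s)u-\bar u_t\|\le C_L(\e+\|u-\bar u_t\|)$. Let $w$ and $\sigma$ be the difference and the sum of the two solutions. Then
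\[
\partial_sw=(\cA_t+\e\Delta_x)w+D_\e\big(Q_1(\sigma,w),\,Q_2(\sigma-2\bar u_t,w)\big).
\]
Now Lemma \ref{semi}(i),(ii) gives \eqref{win2}.
\end{proof}

\begin{lemma}\label{track}
Let $T<\tau$. There are $\delta,C>0$ with the following property. Let $u:[t',T]\to\cP(E)$ be continuous and satisfy
\[
u_t=e^{(t-t')\Delta_\e/\e}u_{t'}+\frac1\e\int_{t'}^te^{(t-r)\Delta_\e/\e}D_\e Q(u_r,u_r)\dif r+\Xi_t .
\]
If $\eta:=\e+\|u_{t'}-\bar u_{t'}\|+\|\Xi\|_{[t',T]}\le\delta$, then $\|u-\bar u\|_{[t',T]}\le C\eta$.

Moreover, \eqref{law} holds on $[0,T]$.
\end{lemma}

\begin{proof}
The function $w=u-\bar u-\Xi$ solves
\[
\e\partial_tw=\Delta_\e w+D_\e Q(u+\bar u,w+\Xi)+\e\big(G(\bar u)-\partial_t\bar u\big).
\]
The last term is $\dv_z$ of an $O(\e)$ field, by Lemma \ref{spec}(i). So near each $t_*\le T$, Lemma \ref{lin} applies with
\[
\|f\|\le C\big((|t-t_*|+\|w\|)\|w\|+\|\Xi\|+\e\big).
\]
On a short interval around $t_*$ the first term is absorbed as long as $w$ is small. Finitely many such intervals cover $[0,T]$. A continuity argument proves the first claim.

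For the second claim, consider first $t\le\sqrt\e$. There $\|\Pi(u^\e_t-\bar u_0)\|\le Ct\le C\sqrt\e$. So $v=(\mathrm{Id}-\Pi)(u^\e-\bar u_0)$ solves
\[
\e\partial_tv=A_0v+\dv_zg,\qquad\|g\|\le C(\sqrt\e+\|v\|^2).
\]
Given $\delta'>0$, by $(\mathbf H^1)$ and \eqref{win1} there is $L$ with $\|v_{\e L}\|\le\delta'$ for small $\e$. Let
\[
y(t)=\sup_{\e L\le r\le t}\frac{\|v_r\|}{\sqrt\e+\delta'e^{-\gamma(r/\e-L)}}.
\]
Lemma \ref{semi}(iii) gives $y\le C+C(\delta'+\sqrt\e)y^2$, with $C$ independent of $\delta'$ and $L$. Since $y(\e L)\le1$, $y$ stays bounded if $\delta'$ is small. This is \eqref{law} for $t\le\sqrt\e$. Now apply the first claim with $t'=\sqrt\e$ and $\Xi=0$.
\end{proof}

Set $M=2+\|\partial_t\bar u\|_{[0,T_0]}$. The next proof uses Angenent's parameter trick \cite{Ang}.

\begin{lemma}\label{ana}
Let $t_0\in(0,\tau)$. For every sufficiently small $r_0>0$ and all small $\e$,
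\[
\sum_{k\ge1}\frac{r_0^k}{k!}\|\partial_t^ku^\e_{t_0}\|\le Mr_0 .
\]
\end{lemma}

\begin{proof}
Let $J=[0,\rho']$ and $u_*=\bar u_{t_0}$. Put $g_*=(\nabla_xu_*+Q_1(u_*,u_*),0)$, so that $D_\e g_*=\e G(u_*)$. For $|\nu-1|<\vartheta$ consider
\[
\e\partial_tw=\nu\big[\Delta_\e w+D_\e\big(2Q(u_*,w)+Q(w,w)+g_*\big)\big],\qquad w_0=u^\e_{t_0-\rho'}-u_* .
\]
By Lemma \ref{track}, $\|w_0\|\le C(\rho'+\sqrt\e)$ for small $\e$. By Lemma \ref{lin}, $g_*$ contributes $O(\sqrt{\rho'}+\sqrt\e)$. Fix $\rho'$ small. Treating $Q(w,w)$ as a forcing then defines a contraction of a fixed small ball of $C(J;H)$, uniformly in $\nu$ and small $\e$. The iterates are holomorphic in $\nu$, hence so is the solution $w^\nu$.

For real $\nu$, uniqueness gives $u_*+w^\nu_{\rho'}=u^\e_{t_0+(\nu-1)\rho'}$. So $u^\e$ extends to a holomorphic function on the disc $|t-t_0|<\vartheta\rho'$, bounded uniformly in $\e$. By Cauchy's estimates, the terms with $k\ge2$ sum to $O(r_0^2)$. A difference quotient with step $\e^{1/4}$ and Lemma \ref{track} give $\|\partial_tu^\e_{t_0}\|\le M-2+C\e^{1/4}$. The claim follows.
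\end{proof}

\subsection{The passage through the instability}

\begin{proof}[Proof of Theorem \ref{th1}]
{\bf Step 1.} We derive an inequality for the time derivatives.

Take $\beta,r_0>0$, an integer $k_\e\ge2$, and an interval $J=[t_0,t']\subset[\tau-\rho_1,\tau+\rho_1]$ with $\beta|J|\le1$. Put
\[
r(t)=r_0e^{-\beta(t-t_0)},\qquad w_k=\frac{r^k}{k!}\partial_t^ku^\e,\qquad g_k=\sum_{0<j<k}Q(w_j,w_{k-j}).
\]
Differentiating \eqref{FP} $k\ge1$ times gives
\begin{equation}\label{jet}
\e(\partial_t+\beta k)w_k=\frac{\e(k+1)}rw_{k+1}=\Delta_\e w_k+D_\e\big(2Q(u^\e,w_k)+g_k\big).
\end{equation}
Define
\begin{gather*}
M_k=\|w_k\|_J,\qquad a_k=\sup_{t\in J}|\pp_tw_k(t)|,\qquad P_k=\sum_{0<j<k}M_jM_{k-j},\\
d_J=\|u^\e-\bar u\|_J,\qquad\mathcal E=\sum_{k=1}^{k_\e}M_k,\qquad\mathcal E_0=\sum_{k=1}^{k_\e}\|w_k(t_0)\|.
\end{gather*}
In this step the constants depend only on those of Lemma \ref{spec} and of Lemma \ref{lin} at $t_*=\tau$.

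Apply Lemma \ref{lin} with $\varsigma=\beta k$ and $f=2Q(u^\e-\bar u_\tau,w_k)+g_k$. Note that $|\pp_\tau w_k|\le a_k+C\rho_1M_k$. We fix $\rho_1$ so small that, whenever $d_J\le\rho_1$, the terms $C(\rho_1+d_J)M_k$ can be absorbed. Then
\begin{equation}\label{j1}
M_k\le C\big(\|w_k(t_0)\|+a_k+P_k\big).
\end{equation}

Since $\varphi_t$ is smooth, the right side of \eqref{jet} paired with $\varphi_t$ equals
\[
\lambda_t\pp_tw_k+O\big((\e+d_J)M_k+P_k\big).
\]
For $k<k_\e$ we use the middle expression in \eqref{jet} and divide by $\lambda_t$. As $|\lambda_t|\ge\omega/2$ and $r\ge r_0/3$,
\begin{equation}\label{j2}
a_k\le C\Big(\frac{\e k_\e}{r_0}M_{k+1}+(\e+d_J)M_k+P_k\Big).
\end{equation}
For $k=k_\e$ we use the left expression. The function $a=\pp_tw_k$ solves
\[
\e\dot a=(\lambda_t-\e\beta k)a+O\big((\e+d_J)M_k+P_k\big).
\]
Suppose that
\begin{equation}\label{damp}
\alpha(t)\le\e\beta k_\e/2\quad\text{on }J.
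\end{equation}
Then this equation is damped, and for $k=k_\e$
\begin{equation}\label{j3}
a_k\le C\|w_k(t_0)\|+\frac C{\e\beta k_\e}\big((\e+d_J)M_k+P_k\big).
\end{equation}
Sum \eqref{j1} over $k$, insert \eqref{j2} and \eqref{j3}, and use $\sum_{k\le k_\e}P_k\le\mathcal E^2$. We get
\begin{equation}\label{j4}
\mathcal E\le C_1\Big[\mathcal E_0+\frac{\e k_\e}{r_0}\mathcal E+\Big(1+\frac1{\e\beta k_\e}\Big)(\e+d_J+\mathcal E)\mathcal E\Big].
\end{equation}
The constant $C_1\ge1$ does not depend on $\beta,r_0,k_\e,J$ or $\e$.

{\bf Step 2.} We choose the parameters and prove \eqref{law}.

The choices are made in the following order.
\begin{itemize}
\item $\beta=\max\{1/\rho_1,\,36C_1^2(2+3C_1M)\}$ and $t_0=\tau-1/(2\beta)$.
\item $r_0\le\min\{\rho_1,1/\beta\}$ is small enough for Lemma \ref{ana}, so that $\mathcal E_0\le Mr_0$, and for the absorption made below.
\item $T_*\in(\tau,\tau+1/(2\beta)]$ satisfies $\alpha\le\beta r_0/(16C_1)$ on $[t_0,T_*]$.
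\item $k_\e=\lfloor r_0/(4C_1\e)\rfloor$.
\end{itemize}
For small $\e$ we have $r_0/(8C_1)\le\e k_\e\le r_0/(4C_1)$ and $\e\le r_0$. In particular \eqref{damp} holds for $t'\le T_*$.

Suppose that on $J=[t_0,t']$
\begin{equation}\label{boot}
\mathcal E\le3C_1Mr_0,\qquad d_J\le r_0.
\end{equation}
Since $1+(\e\beta k_\e)^{-1}\le9C_1/(\beta r_0)$, inequality \eqref{j4} gives $\mathcal E\le C_1Mr_0+\mathcal E/4+\mathcal E/4$. Thus $\mathcal E\le2C_1Mr_0$.

The bound on $M_1$ gives $\|\partial_tu^\e\|_J\le6C_1M$. Hence $F(u^\e)=\e(\partial_tu^\e-G(u^\e))=O(\e)$. For $d=u^\e-\bar u$ we have
\[
A_t(\mathrm{Id}-\Pi)d=F(u^\e)-\dv_z\big(2Q_2(\bar u_t,\Pi d)+Q_2(d,d)\big).
\]
By Lemma \ref{spec}(i), $\|d\|\le C(\e+\|\Pi d\|)+C\|d\|^2$. The last constant does not depend on $r_0$, so that term is absorbed when $r_0$ is small. Also
\[
\partial_t\Pi d=\Delta_x\Pi d+\dv_x\Pi Q_1(u^\e+\bar u,d).
\]
Gronwall's lemma and Lemma \ref{track} now give $d_J\le C(\e+\|d_{t_0}\|)\le C\sqrt\e$.

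So both inequalities in \eqref{boot} improve to strict ones. They are strict at $t'=t_0$, and their left sides are continuous in $t'$. Hence they hold up to $t'=T_*$. Together with Lemma \ref{track} this proves \eqref{law}.

{\bf Step 3.} We prove \eqref{strong}.

Let $\chi(t,x,\cdot)$ be the centred solution of $\mathcal L^{\bar u_t}\chi=b_1(\cdot,\bar u_t)-\bar b_1(t,x)$. It is smooth in $(x,z)$ and $C^1$ in $t$, with bounded derivatives. Let $(X,Z,u)$ be either $(X^\e,Z^\e,u^\e)$ or $(X^{i,N},Z^{i,N},u^N)$, and let $\bar X$ have the same data. It\^o's formula for $\e\chi(t,X_t,Z_t)$ gives
\begin{multline*}
\int_0^t\big(b_1(X_r,Z_r,u_r)-\bar b_1(r,X_r)\big)\dif r=O\Big(\e+\int_0^t\|u_r-\bar u_r\|\dif r\Big)\\
-\sqrt2\,\e\int_0^t\nabla_x\chi\,\dif B_r-\sqrt{2\e}\int_0^t\nabla_z\chi\,\dif W_r .
\end{multline*}
Since $\bar b_1$ is Lipschitz in $x$, the BDG inequality and Gronwall's lemma yield
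\begin{equation}\label{poi}
\mE\sup_{t\le T}|X_t-\bar X_t|^{2p}\le C\e^p+C\,\mE\Big(\int_0^T\|u_r-\bar u_r\|\dif r\Big)^{2p}.
\end{equation}
Now \eqref{strong} follows from \eqref{law}.
\end{proof}

\section{Proof of Theorem \ref{th2}}\label{sec5}

\subsection{Some estimates for the empirical measure}
We treat $u^N$ as a process in a negative Sobolev space, as in \cite{BGP}. By It\^o's formula,
\[
\dif u^N_t=\e^{-1}\big(\Delta_\e u^N_t+D_\e Q(u^N_t,u^N_t)\big)\dif t+\dif\cM_t,
\]
where
\[
\la\cM_t,f\ra=\frac{\sqrt2}N\sum_{i=1}^N\int_0^t\big(\nabla_xf\cdot\dif B^i_r+\e^{-1/2}\nabla_zf\cdot\dif W^i_r\big)
\]
and the gradients are evaluated at the $i$-th particle. The scalar bracket of the $H$-valued martingale $\cM$ grows at rate at most $C/(N\e)$. That of $\Pi\cM$ grows at rate at most $C/N$.

For a contraction semigroup on a Hilbert space and $p\ge2$, the $p$-th moment of the supremum of a stochastic convolution is at most $C_p$ times the $p/2$-th moment of the bracket \cite{HS}. Put $\Xi_t=\int_0^te^{(t-r)\Delta_\e/\e}\dif\cM_r$ and
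\[
\mathfrak n=\|u^N_0-u_0\|+\|\Xi\|_{[0,T_0+1]}+\|\Pi\cM\|_{[0,T_0+1]}.
\]
Using this inequality, \eqref{heat} and Gronwall's lemma, we get for $\e L\le1$
\begin{equation}\label{pseudo}
\mE\,\mathfrak n^2\le\frac C{N\e},\qquad\sup_{t\le T_0,\ s\le L}\|u^N_{t+\e s}-S_\e(s)u^N_t\|\le C_L\mathfrak n .
\end{equation}

On a grid $t_j$ of mesh $\e L$ put
\[
d_j=u^N_{t_j}-u^\e_{t_j},\qquad\theta_j(s)=u^N_{t_j+\e s}-S_\e(s)u^N_{t_j},\qquad\Theta_j=\sup_{s\le L}\|\theta_j(s)\|.
\]
The same argument on one cell of the grid gives
\begin{equation}\label{noise}
\mE[\Theta_j^4\,|\,\sF_{t_j}]\le C_LN^{-2}.
\end{equation}

\subsection{Above the threshold}

\begin{proof}[Proof of Theorem \ref{th2}{\rm(i)}]
Let $\kappa>I(T)$. Choose $L$ with $I(T)/2+T\log(C_0+1)/L<\kappa/2$, and take $t_j=j\e L$. By \eqref{win2}, \eqref{law} and Lemma \ref{spec}(iii), there are $j_0$ and $\delta$, depending on $L$, such that for small $\e$
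\[
\|d_{j+1}\|\le(C_0+1)e^{L\alpha^+(t_j)}\|d_j\|+\Theta_j\qquad\text{if }j\ge j_0,\ \|d_j\|\le\delta.
\]
For $j<j_0$ we use \eqref{win1}. Up to and including the first index with $\|d_j\|>\delta$, we therefore have
\[
\|d_j\|\le\Upsilon\Big(\|d_0\|+\sum_{t_i\le T}\Theta_i\Big),\qquad\Upsilon=C_L^{j_0}\prod_{t_i\le T}(C_0+1)e^{L\alpha^+(t_i)}.
\]
The right side has expectation at most $C_L\Upsilon/(\e\sqrt N)$. This tends to $0$, because $\e\log\Upsilon\to I(T)/2+T\log(C_0+1)/L$. Between grid points, $\|u^N_t-u^\e_t\|\le C_L\|d_j\|+\Theta_j$. Thus $\|u^N-u^\e\|_{[0,T]}\to0$ in probability.

Now let $T<\tau$ and $N\e\to\infty$. Given a small $\eta>0$, choose $L$ with $\|S_0(L)u_0-\bar u_0\|\le\eta$. By \eqref{pseudo} and \eqref{win1}, $\|u^N-u^\e\|_{[0,\e L]}\to0$ in probability. Apply Lemma \ref{track} to both curves from $t'=\e L$. With probability tending to one, both stay within $C\eta$ of $\bar u$ on $[\e L,T]$, where $C$ does not depend on $L$. Let $\eta\to0$.

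In both cases, the convergence of $X^{i,N}$ follows from \eqref{poi}, \eqref{law} and bounded convergence.
\end{proof}

\subsection{Below the threshold}
The neutral slow directions act on the unstable mode and could in principle cancel the noise in it. We remove this effect by a change of coordinate, constructed with Hadamard's graph transform.

\begin{proof}[Proof of Theorem \ref{th2}{\rm(ii)}]
Take $t_j=T_1+j\e L$ for $0\le j\le\bar\jmath:=\lfloor(T-T_1)/(\e L)\rfloor$. Write $\pp_j,\qq_j,\iota_j,\lambda_j$ for the values at $t_j$. Let $C_2=C_0\sup_t\|\qq_t\|$, and fix $L$ with $e^{L\alpha(t)}\ge C_2+3$ on $[T_1,T]$. A small $\beta\in(0,1)$ will be fixed later, and then $\delta\le\beta$.

{\bf Step 1.} We construct the unstable coordinate.

For $d$ with $\|d\|\le\delta$ and $u^\e_{t_j}+d\in\cP(E)$, set
\[
\Phi_j(d)=S_\e(L)(u^\e_{t_j}+d)-u^\e_{t_{j+1}}.
\]
The sets $\{\psi_t\}$ and $\{\varphi_t\}$ are compact, so $e^{\e L\Delta_x}$ tends to the identity uniformly on them. With \eqref{win2} and \eqref{law} this gives
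\[
\Phi_j(d)=\iota_{j+1}e^{L\lambda_j}\pp_jd+V_j\qq_jd+R_j(d),\qquad V_j=\qq_{j+1}e^{\e L\Delta_x}e^{L\cA_{t_j}}\qq_j.
\]
Here $\|V_j\|\le C_2$, $R_j(0)=0$, and $\operatorname{Lip}R_j\le C_L\delta+o(1)$ uniformly in $j$. By Kirszbraun's theorem we extend $R_j$, and hence $\Phi_j$, to $H$ with the same Lipschitz bound.

Write $d=\iota_ja+y$ with $a\in\mC$ and $y\in\ker\pp_j$. For $\delta$ and $\e$ small, $\pp_{j+1}R_j$ and $\qq_{j+1}R_j$ are $\beta/2$-Lipschitz in $a$ and in $y$.

We define $\beta$-Lipschitz maps $g_j:\ker\pp_j\to\mC$ with $g_j(0)=0$ by backward induction from $g_{\bar\jmath}=0$. We then put $\zeta_j=\pp_j-g_j\circ\qq_j$. Given $g_{j+1}$, we have $\zeta_{j+1}(\Phi_j(d))=e^{L\lambda_j}a+f_j(a,y)$, where
\[
f_j(a,y)=\pp_{j+1}R_j(d)-g_{j+1}\big(V_jy+\qq_{j+1}R_j(d)\big).
\]
This function is $\beta$-Lipschitz in $a$ and $\beta(1+C_2)$-Lipschitz in $y$. So $e^{L\lambda_j}a+f_j(a,y)=0$ has a unique root $a=g_j(y)$, and
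\[
\operatorname{Lip}g_j\le\frac{\beta(1+C_2)}{e^{L\alpha(t_j)}-\beta}\le\beta.
\]
Subtracting the equation for the root gives
\begin{equation}\label{graph}
|\zeta_{j+1}(\Phi_j(d))-e^{L\lambda_j}\zeta_j(d)|\le\beta|\zeta_j(d)|.
\end{equation}

{\bf Step 2.} We show that the noise excites this coordinate.

Put $\zz_j=\zeta_j(d_j)$ and $\tilde\zz_j=\zeta_{j+1}(\Phi_j(d_j))$. Let $j_\delta$ be the first $j\le\bar\jmath$ with $\|d_j\|>\delta$, and $j_\delta=\infty$ if there is none. On $\{j<j_\delta\}$ we have $d_{j+1}=\Phi_j(d_j)+\theta_j(L)$. By \eqref{graph}, on this event,
\begin{equation}\label{exp}
\ell_j|\zz_j|\le|\tilde\zz_j|\le C_L|\zz_j|,\qquad|\zz_{j+1}-\tilde\zz_j|\le C\Theta_j,
\end{equation}
where $\ell_j=e^{L\alpha(t_j)}-\beta\ge2$.

On the same event, both $u^N_{t_j+\e s}$ and $S_\e(s)u^N_{t_j}$ stay within $C_L\beta+\Theta_j$ of $\bar u_{t_j}$ for $s\le L$ and small $\e$. Pairing the equation for $\theta_j$ with the smooth function $\varphi_{t_j}$ therefore gives
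\[
\dif(\pp_j\theta_j)=\lambda_j\pp_j\theta_j\,\dif s+O\big(C_L(\beta+\Theta_j)\Theta_j\big)\dif s+\dif\la\cM_{t_j+\e s},\varphi_{t_j}\ra.
\]
Since $g_{j+1}$ is $\beta$-Lipschitz and $\|\pp_{j+1}-\pp_j\|\le C_L\e$, it follows that
\[
\zz_{j+1}=\tilde\zz_j+m_j+r_j,\qquad m_j=\int_{t_j}^{t_{j+1}}e^{\lambda_j(t_{j+1}-t)/\e}\dif\la\cM_t,\varphi_{t_j}\ra,
\]
with $|r_j|\le C_L(\beta+\Theta_j)\Theta_j$. The variable $m_j$ has conditional mean zero. By \eqref{nondeg} and \eqref{noise}, for small $\beta$ and large $N$,
\[
\mE[|m_j|^2|\sF_{t_j}]\ge\frac2{N\e}\int_{t_j}^{t_{j+1}}\mE\big[\la u^N_t,|\nabla_z\varphi_{t_j}|^2\ra\big|\sF_{t_j}\big]\dif t\ge\frac{4c}N,
\]
with $c>0$ independent of $\beta$. Also $\mE[|r_j|^2|\sF_{t_j}]\le C_L(\beta^2+N^{-1})/N$. Use $|a+b|^2\ge|a|^2/2-|b|^2$ and $|\tilde\zz_j|\ge2|\zz_j|$. For small $\beta$ and $\e$ we obtain
\begin{equation}\label{sub}
\mE[|\zz_{j+1}|^2|\sF_{t_j}]\ge|\zz_j|^2+c/N\qquad\text{on }\{j<j_\delta\}.
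\end{equation}
We now fix $\beta$, requiring in addition that $\int_{T_1}^T\alpha\,\dif t-\beta T/L>\kappa/2$.

{\bf Step 3.} We prove the escape.

For $\mathsf K\ge1$ let $\sigma$ be the minimum of $\bar\jmath$, $j_\delta$ and the first $j$ with $|\zz_j|\ge\mathsf K/\sqrt N$. On $\{\sigma\ge1\}$, \eqref{exp} gives $|\zz_\sigma|\le C_L\mathsf K/\sqrt N+C\Theta_{\sigma-1}$. By \eqref{noise},
\[
\mE[\Theta_{\sigma-1}^2;\sigma\ge1]\le\Big(\mE\sum_{j<\sigma}\Theta_j^4\Big)^{1/2}\le\frac{C_L(\mE\sigma)^{1/2}}N.
\]
Summing \eqref{sub} over $j<\sigma$ yields $c\,\mE\sigma\le C_L(\mathsf K^2+(\mE\sigma)^{1/2})$. So $\mE\sigma\le C_L\mathsf K^2$, and $\mP(\sigma>\e^{-1/2})\to0$.

On $\{j_\delta=\infty,\ \sigma\le\e^{-1/2}\}$ we have $|\zz_\sigma|\ge\mathsf K/\sqrt N$. Iterating \eqref{exp},
\[
|\zz_{\bar\jmath}|\ge\Big(\frac{\mathsf K}{\sqrt N}-C\sum_{0\le i<\bar\jmath-\sigma}2^{-i}\Theta_{\sigma+i}\Big)\prod_{\sigma\le j<\bar\jmath}\ell_j .
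\]
By \eqref{noise} and Markov's inequality, the bracket is at least $\mathsf K/(2\sqrt N)$ outside an event of probability $C_L/\mathsf K$. Moreover $\log\ell_j\ge L\alpha(t_j)-\beta$, so
\[
\liminf_{\e\to0}\ \e\log\prod_{\e^{-1/2}\le j<\bar\jmath}\ell_j\ge\int_{T_1}^T\alpha\,\dif t-\frac{\beta T}L>\frac\kappa2.
\]
The lower bound for $|\zz_{\bar\jmath}|$ then tends to infinity, whereas $|\zz_{\bar\jmath}|\le C\|d_{\bar\jmath}\|\le C$. Hence $\limsup\mP(j_\delta=\infty)\le C_L/\mathsf K$. Since $\delta$ does not depend on $\mathsf K$, we may let $\mathsf K\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{th3}}\label{sec6}

For $\mu\in\Pi H$ near $\bar\mu_\tau$, let $e(\mu)$ be the equilibrium given by \eqref{ift}. Let $\hat\lambda(\mu)=\hat\alpha(\mu)+i\hat\omega(\mu)$ be the continuation of the eigenvalue $i\omega$. These maps are analytic, and $\alpha(t)=\hat\alpha(\bar\mu_t)$ near $\tau$. The next lemma is the supercritical Hopf theorem in the form we need.

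\begin{lemma}\label{hopf}
Let $\cU$ be a sufficiently small closed ball around $\bar u_\tau$, and let $\mu$ be close enough to $\bar\mu_\tau$. Consider a solution of $\partial_su=F(u)$ with marginal $\mu$ that lies in $\cU$ for all $s\le0$.

If $\hat\alpha(\mu)\le0$, it is $e(\mu)$. If $\hat\alpha(\mu)>0$, it is $e(\mu)$, or a periodic orbit $\Gamma(\mu)\not\ni e(\mu)$, or an orbit tending to $e(\mu)$ as $s\to-\infty$ and to $\Gamma(\mu)$ as $s\to\infty$.

The orbit $\Gamma(\mu)$ is unique and continuous in $\mu$. All these orbits shrink to $\bar u_\tau$ as $\mu\to\bar\mu_\tau$. The map $\bar Q$ is Lipschitz near $\bar\mu_\tau$.
\end{lemma}

\begin{proof}
We use the centre manifold theorem \cite[Sections 6.1--6.2]{Hen}, adjoining $\mu$ as a variable with $\dot\mu=0$; the centre variable there may range over a Banach space. We then use the Hopf normal form \cite[Chapter 3]{HI}. Together they give a $C^8$ family of embeddings $a\mapsto\mathfrak h(a,\mu)$ of a disc in $\mC$, with $\mathfrak h(0,\mu)=e(\mu)$, and a $C^8$ equation
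\[
\dot a=\hat\lambda(\mu)a+c(\mu)|a|^2a+O(|a|^4),\qquad c(\bar\mu_\tau)=c_1.
\]
The map $\mathfrak h$ sends solutions of this equation to solutions of $\partial_su=F(u)$ with marginal $\mu$. As $A_\tau$ has no unstable spectrum, every solution lying in $\cU$ for $s\le0$ arises in this way, with $a$ small.

In polar coordinates the return map is
\[
r\mapsto r\exp\big(2\pi\hat\alpha/\hat\omega-r^2\chi(r,\mu)\big),
\]
where $\chi$ is $C^4$ and $\chi(0,\bar\mu_\tau)=-2\pi\re c_1/\omega>0$. There is a positive fixed point exactly when $\hat\alpha>0$. It equals $\tilde r(\hat\alpha^{1/2},\mu)$, where $\tilde r(\sigma,\mu)$ is the $C^4$ solution of $r(\chi\hat\omega/2\pi)^{1/2}=\sigma$. Smaller positive radii go from $0$ to the fixed point. All other positive radii leave the neighbourhood in backward time. This proves the statements about orbits.

Let $g(a,\mu)=\Pi Q_1(\mathfrak h,\mathfrak h)$. A real-linear function of $\dot a$ has mean zero on a closed orbit. Subtracting one, we may assume that $g$ has no linear term in $a$. The average of $g$ over one turn from $\tilde r(\sigma,\mu)$ is then $g(0,\mu)+\sigma^2g_2(\sigma,\mu)$ with $g_2\in C^1$. With $\sigma^2=\hat\alpha^+(\mu)$, this is a Lipschitz function of $\mu$.
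\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
The argument treats $u^N$ as an asymptotic pseudotrajectory of the frozen flow, in the sense of \cite{BH}.

We have $\alpha'(\tau)=\hat\alpha'(\bar\mu_\tau)\Pi G(\bar u_\tau)$, and $G$ is continuous on $\cP(E)$. So we can choose $\cU$ such that
\begin{equation}\label{trans}
\hat\alpha'(\mu)\Pi G(u)\ge\alpha'(\tau)/2\quad\text{for }u\in\cU\cap\cP(E)\text{ and }\mu\text{ near }\bar\mu_\tau.
\end{equation}
Then we take $h_*=T_*-\tau$ small.

Every sequence $\e\to0$ has a subsequence along which the following hold almost surely.
\begin{itemize}
\item $\mathfrak n\to0$.
\item The convergence in Theorem \ref{th2}(i) holds for every rational $T<\tau_\kappa$.
\item For all admissible rational $T_1,T$, the event in Theorem \ref{th2}(ii) occurs for all small $\e$.
\end{itemize}
Fix such a sample point. Since
\begin{equation}\label{slow}
\Pi u^N_t=\Pi u^N_0+\int_0^t\Pi G(u^N_r)\dif r+\Pi\cM_t,
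\end{equation}
every subsequence has a further one along which $\Pi u^N$ converges uniformly. The limit $\mu$ is Lipschitz with constant $\sup_{\cP(E)}\|G\|$, and $\mu=\bar\mu$ on $[0,\tau_\kappa]$. It suffices to identify $\mu$ after $\tau_\kappa$, and we may assume $\tau_\kappa<T_*$.

Let $t_\e\to t\in(0,T_*]$. By compactness of $\cP(E)$, \eqref{pseudo} and \eqref{win1}, the curves $s\mapsto u^N_{t_\e+\e s}$ converge along a subsequence, locally uniformly on $\mR$. The limit is an orbit of the frozen flow with marginal $\mu_t$. We call it a \emph{limit orbit at $t$}.

{\bf Step 1.} For small $\e$, $u^N$ stays in $\cU$ on $[\tau-2h_*,T_*]$.

On $[\tau-2h_*,\tau-h_*]$ this follows from $u^N\to\bar u$. If there were later first exit times, they would produce a limit orbit lying in $\cU$ for $s\le0$ and on $\partial\cU$ at $s=0$. Its marginal is within $Ch_*$ of $\bar\mu_\tau$. For small $h_*$ this contradicts Lemma \ref{hopf}.

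Thus Lemma \ref{hopf} classifies all limit orbits at times in $[\tau,T_*]$. Also, by \eqref{slow} and \eqref{trans}, $\hat\alpha(\mu_t)\ge\alpha'(\tau)(t-\tau)/2>0$ for $t\in(\tau,T_*]$.

{\bf Step 2.} For rational $T\in(\tau_\kappa,T_*)$, some limit orbit at a time $t^\sharp\in(\tau,T]$ is not an equilibrium.

Otherwise $u^N_t\to e(\mu_t)$, uniformly on compact subsets of $(\tau,T]$. By \eqref{slow}, $\mu$ then solves
\[
\partial_t\mu=\Delta_x\mu+\dv_x\Pi Q_1(e(\mu),e(\mu))
\]
on $[\tau,T]$. So does $\bar\mu$, and $\mu=\bar\mu$ by Gronwall's lemma. Hence $u^N-u^\e\to0$ uniformly on each $[T_1,T]$ with $T_1>\tau$. This contradicts Theorem \ref{th2}(ii), because $I(T)>\kappa$.

{\bf Step 3.} From then on, $u^N$ follows the periodic orbit.

Pass to a subsequence and times $t_\e\to t^\sharp$ that realize the orbit of Step 2. This orbit tends to $\Gamma(\mu_{t^\sharp})$. Let $\eta>0$ be smaller than the minimum of $\dist(e(\mu_t),\Gamma(\mu_t))$ over $[t^\sharp,T_*]$. Choose $s_0$ such that the orbit is within $\eta/2$ of $\Gamma(\mu_{t^\sharp})$ for $s\ge s_0$.

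Let $t'_\e$ be the first time after $t_\e+\e s_0$ at which $\dist(u^N_t,\Gamma(\mu_t))\ge\eta$. Then $(t'_\e-t_\e)/\e\to\infty$. Suppose that $t'_\e\le T_*$ infinitely often. We obtain a limit orbit that is within $\eta$ of the periodic orbit for all $s\le0$, and at distance $\eta$ from it at $s=0$. Lemma \ref{hopf} allows no such orbit. Since $\eta$ is arbitrarily small, $\dist(u^N_t,\Gamma(\mu_t))\to0$ uniformly on compact subsets of $(T,T_*]$.

{\bf Step 4.} We identify $\mu$.

By Step 3, for $t\in(T,T_*)$ every limit orbit at $t$ runs along $\Gamma(\mu_t)$. The periods are bounded, so
\[
\limsup_{\e\to0}\Big\|\frac1L\int_0^L\Pi G(u^N_{t+\e s})\dif s-\Delta_x\mu_t-\dv_x\bar Q(\mu_t)\Big\|\le\frac CL.
\]
Replacing the integrand in \eqref{slow} by this moving average changes the integral by $O(\e L)$. Let $\e\to0$ by dominated convergence, then $L\to\infty$, and then $T\downarrow\tau_\kappa$. We find that $\mu$ solves \eqref{cyc} on $[\tau_\kappa,T_*]$.

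The solution is unique, by \eqref{heat}, the Lipschitz property of $\bar Q$ and Gronwall's lemma. So $\mu=\mu^\kappa$. As the subsequences were arbitrary, both assertions of the theorem follow.
\end{proof}

\section{Proof of Theorem \ref{th4}}\label{sec7}

We follow the reduction in \cite[Section 5]{QW}. Under $\mP^\e$, the process $Y^\e$ is a Brownian motion independent of $(\varrho,\xi,B,W)$, whose law is unchanged. In this proof, $O(\sqrt\e)$ refers to every $L^p(\mP^\e)$, $p<\infty$, uniformly in $t\le T_*$.

By Theorem \ref{th1}, $(\int_0^{T_*}|h^\e_r-h^0_r|^2\dif r)^{1/2}=O(\sqrt\e)$. The BDG inequality gives $\log\Lambda^\e_t-\log\Lambda^0_t=O(\sqrt\e)$. Since $h$ is bounded, $\Lambda^\e_t$ and $\Lambda^0_t$ have bounded moments of all positive and negative orders. From $|e^a-e^b|\le(e^a+e^b)|a-b|$ we get $\Lambda^\e_t-\Lambda^0_t=O(\sqrt\e)$.

Moreover $\|\Pi u^\e_t-\bar\mu_t\|\le C\mE|X^\e_t-\bar X_t|\le C\sqrt\e$. By Jensen's inequality, $\rho^\e_t(\Psi)-\rho^0_t(\Psi)=O(\sqrt\e)$, and $\rho^0_t(1)^{-1}$ has bounded moments. Finally,
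\[
\pi^\e_t(\Psi)-\pi^0_t(\Psi)=\frac{\rho^\e_t(\Psi)-\rho^0_t(\Psi)-\pi^\e_t(\Psi)\big(\rho^\e_t(1)-\rho^0_t(1)\big)}{\rho^0_t(1)}.
\]
H\"older's inequality and $\dif\mP=\Lambda^\e_{T_*}\dif\mP^\e$ give the result. \qed

\section{An example and an open set of kernels}\label{sec8}

Take $n=2$, $m=1$, $\varrho=0$, any $\xi$, and $\omega>0$. With $k(x)=4(1-\cos x_1)$, let
\[
K_1(y,y')=\big(0,\ k(x)k(x')\cos(z'-z)\big),\qquad K_2(y,y')=\omega+k(x')\sin(z'-z).
\]
These are noisy Kuramoto rotators whose coupling weights diffuse slowly. Put $v_j=\int e^{ijz}u(\cdot,\dif z)$ and $R=\la v_1,k\ra$. The frozen equation becomes
\begin{equation}\label{kur}
\partial_sv_j=(-j^2+ij\omega)v_j+\frac j2(Rv_{j-1}-R^*v_{j+1}).
\end{equation}

Let $\bar\mu_t$ be the law of $\sqrt2B_t$, and let $\bar u_t$ be its product with the uniform law. Then $F(\bar u_t)=0$ and $\bar b_1=0$. Since $k(0)=0$, we have $R\equiv0$ along $S_0(s)u_0$, which therefore tends to $\bar u_0$. Thus $(\mathbf H^1)$ holds.

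Let $\bar k_t=\la\bar\mu_t,k\ra=4(1-e^{-t})$. The operator $A_t$ acts on $v_1$ by
\[
v_1\mapsto(-1+i\omega)v_1+\tfrac12\la v_1,k\ra\bar\mu_t,
\]
and on $v_j$, $j\ge2$, by the scalar $-j^2+ij\omega$. Negative $j$ give the conjugates. So $(\mathbf H^2)$ holds, with
\[
\lambda_t=1-2e^{-t}+i\omega,\qquad\tau=\log2,\qquad\alpha'(\tau)=1.
\]
At $t=\tau$, take $\psi$ with $v_1=\bar\mu_\tau$ and all other modes zero. By \eqref{kur}, $w_{11}=0$, and $w_{20}$ has the single mode $v_2=\bar\mu_\tau/2$. Then $2\mathcal N(\psi^*,w_{20})=-\psi/2$, so $c_1=-1/2$ and $(\mathbf H^3)$ holds. For $\tau<T\le T_*$ the threshold is
\[
I(T)=2(T-\log2)+4e^{-T}-2 .
\]

For $t>\tau$ close to $\tau$, let $R_t$ be the small positive root of
\[
R=\bar k_t\int_\mT\cos z\,e^{R\cos z}\dif z\Big/\int_\mT e^{R\cos z}\dif z.
\]
The periodic orbit is the rotating wave with $z$-density proportional to $e^{R_t\cos(z-\omega s)}$. Hence $\mu^\kappa_t$ is the law of
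\[
X_{1,t}=\sqrt2B_{1,t},\qquad X_{2,t}=\sqrt2B_{2,t}+\int_0^t\mathbf 1_{\{r>\tau_\kappa\}}k(X_r)\frac{R_r^2}{\bar k_r}\dif r.
\]
The number $\mE\sin X_{2,t}$ is zero for $t\le\tau_\kappa$ and positive just afterwards. So different $\kappa\in[0,I(T_*)]$ give different limits.

This example is rotation invariant. The last result shows that the phenomena do not rely on any symmetry.

\begin{proposition}
For a fixed initial law, the set of smooth kernels $(K_1,K_2)$ satisfying $(\mathbf H^1)$--$(\mathbf H^3)$ is open in the $C^{2\ell}$ norm.
\end{proposition}

\begin{proof}
Decrease $T_0$ as in Lemma \ref{spec}. The bilinear maps $Q_i$ depend continuously on $K\in C^{2\ell}$. Apply the implicit function theorem to \eqref{ift} along the compact curve $\bar u$. For nearby kernels $K$, it gives equilibria $e^K_t(\mu)$ near $\bar u_t$, for $\mu$ in a ball of fixed radius around $\bar\mu_t$. They are analytic in $\mu$, locally independent of $t$, and continuous in $K$ together with their derivatives. By \eqref{heat} and Gronwall's lemma, the equation
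\[
\partial_t\mu=\Delta_x\mu+\dv_x\Pi Q_1^K\big(e^K_t(\mu),e^K_t(\mu)\big),\qquad\mu_0=\bar\mu_0,
\]
has a solution on $[0,T_0]$ uniformly close to $\bar\mu$.

By \eqref{dis}, this solution satisfies a linear Fokker-Planck equation with a smooth drift. It is therefore the law of the corresponding SDE \eqref{AV}, and $\bar u^K_t=e^K_t(\mu_t)$ belongs to $\cP(E)$. Since $G$ is continuous on $\cP(E)$, the curve $\bar u^K$ is close to $\bar u$ in $C^1([0,T_0];H)$.

Consequently, the strict stability away from $\tau$ persists, and so does the spectral gap near $\tau$. The critical eigenvalue is $C^1$-close to $\lambda_t$. It thus crosses the imaginary axis once and transversally, and $\re c_1$ stays negative.

Finally, $\bar u^K_0$ attracts all measures with marginal $\bar\mu_0$ in a ball of fixed radius, by the estimate in the proof of Lemma \ref{track}. The perturbed frozen flow from $u_0$ enters this ball, by continuous dependence on bounded time intervals.
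\end{proof}

\end{document}
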